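# Fuzzy Difference-in-Discontinuities: A Short Identification Proof and an Application to Complier Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main identification theorem of Galindo-Silva, Somé and Tchuente for designs in which two policies share a fuzzy cutoff. Their equal-jumps condition means that, in each age group, only two of the four treatment states change in probability at the cutoff. Each regression discontinuity ratio is then a difference of two means, and one subtraction proves the theorem. Working with states also shows that their extension to selection on unobservables is false as stated. A counterexample and a corrected statement are given.

**Keywords:** Difference-in-Discontinuities, Identification, Multiple Treatments.
**JEL classification:** C14, C21.

## 1 Introduction

This paper simplifies the proof that a difference of two fuzzy regression discontinuity (RD) ratios identifies the effect of a new policy when an older policy uses the same cutoff. The result is Theorem 1 of Galindo-Silva, Somé and Tchuente (2021), henceforth GST. Their proof, the only one I know of, is already elementary. It expands the outcome jump of one group into four terms, treats the other group separately, rearranges the results into a formula with two bias terms, and then cancels those terms.

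The proof here removes that algebra. It applies the key hypothesis to the treatment probabilities first, before any outcome is involved. Both groups then become the same two-state problem, and one line solves it. No expansion or bias formula is needed, and no outside result is used.

The argument draws on earlier RD work. The use of continuity and conditional independence comes from Hahn, Todd and van der Klaauw (2001). The closest idea is in Caetano, Caetano and Escanciano (2020, equation (3) and Proposition 2.2). For an ordered treatment satisfying monotonicity, they write the outcome jump as a linear combination of first-stage jumps and identify an effect when just one of these is nonzero. My observation is that the GST hypothesis is a condition of this kind on the four unordered states.

The final subtraction is that of the sharp design of Grembi, Nannicini and Troiano (2016), developed further by Picchetti, Pinto and Shinoki (2026) and Leventer and Nevo (2026). Millán-Quijano (2020), which I know only from its abstract, gives conditions for a local average treatment effect in the fuzzy design.

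Section 2 proves the theorem. Section 3 turns to selection on unobservables, and Section 4 concludes.

## 2 Theory: Identifying a Policy Effect from Treatment States

Each individual has a running variable $X$ and two binary treatments: the policy of interest $O$ and the confounding policy $M$. Put $T=OM$. Call $S=(O,M)$ the individual's *state*, and write its values as $00,01,10,11$. The potential outcomes $Y(s)$ are integrable, and the observed outcome is $Y=Y(S)$.

There is a young group and an old group, and $O=0$ throughout the old group. All probabilities and expectations are taken within a group. Where the group matters, a tilde marks the young and a bar marks the old.

Let $t$ be the cutoff. For a variable $Z$ and a state $s$, define
$$
\Delta Z=\lim_{x\downarrow t}E[Z\mid X=x]-\lim_{x\uparrow t}E[Z\mid X=x],
\qquad
\mu_s=E[Y(s)\mid X=t].
$$
The target and the estimand are
$$
ATE_O(t)=\tilde\mu_{11}-\tilde\mu_{01},
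\qquad
\tau_O^{FRD}=\frac{\Delta\tilde Y}{\Delta\tilde T}-\frac{\Delta\bar Y}{\Delta\bar M}. \tag{1}
$$

### 2.1 Equal Jumps: Identification

The assumptions are those of GST, with their numbering.

**Assumption 1.** In each group, $E[Y(s)\mid X=x]$ is continuous at $t$ for every $s$.

**Assumption 2.** In each group, $(O,M)$ is independent of each $Y(s)$ given $X=x$, for $x$ near $t$.

These are the usual continuity and no-selection conditions. The next assumption is the only link between the groups.

**Assumption 3.** $\tilde\mu_{01}-\tilde\mu_{00}=\bar\mu_{01}-\bar\mu_{00}$.

The last two assumptions concern treatment probabilities alone.

**Assumption 4.** The limits defining $\Delta O$, $\Delta M$ and $\Delta T$ exist in each group, and $\Delta\tilde O$, $\Delta\tilde M$, $\Delta\tilde T$, $\Delta\bar M$ are nonzero.

**Assumption 5.** $\Delta\tilde O=\Delta\tilde T=\Delta\tilde M$.

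**Theorem 1** (Identification under equal jumps; GST, Theorem 1). *Under Assumptions 1 to 5, $\tau_O^{FRD}=ATE_O(t)$.*

**Proof.** Fix a group and let $\delta_s=\Delta 1\{S=s\}$. The states $11$, $10$, $01$ have indicators $T$, $O-T$, $M-T$, and the four indicators sum to one. So the $\delta_s$ exist by Assumption 4, and they sum to zero.

Among the young, $\delta_{10}=\delta_{01}=0$ by Assumption 5; put $a=11$. Among the old, $\delta_{10}=\delta_{11}=0$ because $O=0$; put $a=01$. In either group $\delta_{00}=-\delta_a$, and $\delta_a$ is that group's denominator in (1).

By Assumption 2, $E[Y\mid X=x]=\sum_s P(S=s\mid X=x)\,E[Y(s)\mid X=x]$ near $t$. Assumption 1 then gives
$$
\Delta Y=\sum_s\delta_s\mu_s=\delta_a(\mu_a-\mu_{00}). \tag{2}
$$
Hence $\tau_O^{FRD}=(\tilde\mu_{11}-\tilde\mu_{00})-(\bar\mu_{01}-\bar\mu_{00})$, which equals $\tilde\mu_{11}-\tilde\mu_{01}$ by Assumption 3. ∎

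Two comments relate this statement to the wording in GST.

First, GST mark a group by multiplying variables by its indicator, and they estimate each ratio on that group's own sample. Conditioning on the group gives the same ratios, since a group share that is positive and continuous at $t$ cancels. They phrase Assumptions 1 and 3 by birth year, but their proof uses the group-level versions above. Here a group may be one birth year or several.

Second, Assumption 2 concerns the pair $(O,M)$, as GST's equation (6) requires. The theorem is false if $O$ and $M$ are only separately independent of the potential outcomes.

To see this, let $U=\pm1$ with equal probabilities, independently of $X$. Set $Y(11)=U$ and all other potential outcomes to zero, and let the old group have a sharp design. Given $U$, let the young occupy the states $(00,01,10,11)$ with probabilities $\frac18(2,2,2,2)$ below $t$ and $\frac18(1+U,\,2-U,\,2-U,\,3+U)$ above $t$. Each of $O$ and $M$ is independent of $U$ given $X$, and Assumptions 1, 3, 4 and 5 hold. But $\Delta\tilde Y=\Delta\tilde T=1/8$ and $\Delta\bar Y=0$, so $\tau_O^{FRD}=1$ while $ATE_O(t)=0$.

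### 2.2 Inclusion, Additivity and Necessity

The first equality in (2) does not use Assumption 5. Parts (a) and (b) below recover GST's Theorems 2 and 3, and part (c) is a converse to Theorem 1. Write $\beta=\Delta\bar Y/\Delta\bar M$.

**Theorem 2** (Alternatives to equal jumps). *Suppose Assumptions 1 to 4 hold.*

*(a) If $O\ge M$ among the young and $\Delta\tilde O=\Delta\tilde M$, then $\tau_O^{FRD}=ATE_O(t)$.*

*(b) If $\tilde\mu_{11}-\tilde\mu_{01}=\tilde\mu_{10}-\tilde\mu_{00}$, then $ATE_O(t)=(\Delta\tilde Y-\beta\,\Delta\tilde M)/\Delta\tilde O$. If also $O\ge M$ among the young, this equals $\tau_O^{FRD}\,\Delta\tilde M/\Delta\tilde O$.*

*(c) If Assumption 5 fails, some model with the same treatment probabilities satisfies Assumptions 1 to 4 and has $\tau_O^{FRD}\ne ATE_O(t)$.*

**Proof.** (a) Here $T=M$ among the young, so Assumption 5 holds.

(b) Equation (2) for the old group and Assumption 3 give $\beta=\tilde\mu_{01}-\tilde\mu_{00}$. Thus $\tilde\mu_{om}=\tilde\mu_{00}+o\,ATE_O(t)+m\beta$, and the first equality in (2) becomes $\Delta\tilde Y=ATE_O(t)\,\Delta\tilde O+\beta\,\Delta\tilde M$. For the second claim, use $\Delta\tilde T=\Delta\tilde M$ in (1).

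(c) Choose $s\in\{10,01\}$ with $\tilde\delta_s\neq0$. In both groups set $Y(s)=1$ and all other potential outcomes to zero. Assumptions 1 to 3 hold, $\Delta\tilde Y=\tilde\delta_s$, and $\beta=1\{s=01\}=-ATE_O(t)$. So $\tau_O^{FRD}-ATE_O(t)=\tilde\delta_s/\Delta\tilde T\ne0$. ∎

## 3 Application: Selection on Unobservables

Let $S(x)=(O(x),M(x))$ be the state an individual would occupy at $X=x$. Thus $S=S(X)$, and $O(x)=0$ among the old. Put $D(s)=Y(s)-Y(00)$, and restrict the population to a small neighborhood of $t$. To allow selection, GST replace Assumptions 2 and 3 with the following condition.

**Assumption 6.** For $x$ near $t$ and all small $e>0$:

(i) in each group, $(S(x),D(01),D(10),D(11))$ is independent of $X$;

(ii) $O(t+e)\ge O(t-e)$ and $M(t+e)\ge M(t-e)$;

(iii) $E[D(01)\mid M(t+e)>M(t-e)]$ is the same in both groups.

GST write (i) with $O(x)$ and $M(x)$ in separate pairs. The joint form above implies theirs, so the counterexample below covers either reading. They also require $T$ to be monotone, which follows from (ii).

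Let $C_e$ be the event that both $O$ and $M$ rise between $t-e$ and $t+e$. Theorem 4 of GST asserts that Assumptions 1, 4, 5 and 6 imply
$$
\tau_O^{FRD}=\lim_{e\downarrow0}\tilde E[\,Y(11)-Y(01)\mid C_e\,]. \tag{3}
$$

### 3.1 A Counterexample

Assumption 5 keeps the probability of state $10$ fixed across the cutoff, but it lets the occupants of that state change. Such two-way flows are a familiar obstacle with multiple treatments (Heckman and Pinto, 2018).

**Theorem 3** (Failure under selection). *Assumptions 1, 4, 5 and 6 do not imply (3), even if Assumption 3 holds, $O\ge M$ among the young, and $\Delta\bar M=\Delta\tilde M$.*

**Proof.** In each group let $X$ be uniform on $(t-1,t+1)$. Take three equally likely types, independent of $X$, with the following states below and above the cutoff.

| Type | Young | Old | $Y(10)$ | Other $Y(s)$ |
|---|---|---|---|---|
| I | $00\to11$ | $00\to01$ | 0 | 0 |
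| II | $00\to10$ | $00\to00$ | 1 | 0 |
| III | $10\to11$ | $00\to01$ | 0 | 0 |

Independence of type and $X$ gives Assumptions 1 and 6(i). The table gives 6(ii), and $O\ge M$ among the young. Assumptions 3 and 6(iii) hold because $D(01)=0$. Assumptions 4 and 5 hold because $\Delta\tilde O=\Delta\tilde M=\Delta\tilde T=\Delta\bar M=2/3$.

The observed outcome is one for young individuals of type II above the cutoff, and zero otherwise. So $\Delta\tilde Y=1/3$, $\Delta\bar Y=0$ and $\tau_O^{FRD}=1/2$. Yet $Y(11)-Y(01)=0$ for every individual. ∎

In GST's proof, the effects multiplying the jump in $T$ are averaged over $C_e$ or over those whose $O$ rises. They should be averaged over those whose $T$ rises. In the example these three sets are $\{\mathrm I\}$, $\{\mathrm I,\mathrm{II}\}$ and $\{\mathrm I,\mathrm{III}\}$.

### 3.2 A Corrected Statement

The conclusion is restored if the two policies move the same people.

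**Assumption 7.** Among the young, $O(t+e)-O(t-e)=M(t+e)-M(t-e)$ almost surely, for all small $e>0$.

Each group again reduces to two states, and the complier argument of Imbens and Angrist (1994) and Hahn, Todd and van der Klaauw (2001) applies.

**Theorem 4** (Identification with common compliers). *If Assumptions 1, 4, 6 and 7 hold and the limits in (1) exist, then (3) holds.*

**Proof.** Fix a group, take $a$ and $\delta_a$ as in the proof of Theorem 1, and let $K_e=\{M(t+e)>M(t-e)\}$. Between $t-e$ and $t+e$, members of $K_e$ move from $00$ to $a$ and nobody else changes state. This follows from Assumption 6(ii), together with Assumption 7 for the young and $O(x)=0$ for the old. By Assumption 6(i),
$$
\begin{aligned}
P(S=a\mid X=t+e)-P(S=a\mid X=t-e)&=P(K_e),\\
E[D(S)\mid X=t+e]-E[D(S)\mid X=t-e]&=P(K_e)\,E[D(a)\mid K_e].
\end{aligned}
$$
As $e\downarrow0$, the first line tends to $\delta_a\neq0$. The second tends to $\Delta Y$, by Assumption 1 and $Y=Y(00)+D(S)$. So the group's ratio in (1) is $\lim_{e\downarrow0}E[D(a)\mid K_e]$.

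Subtracting the two ratios and using Assumption 6(iii) gives
$$
\tau_O^{FRD}=\lim_{e\downarrow0}\tilde E[D(11)-D(01)\mid K_e].
$$
Among the young, $K_e=C_e$ almost surely by Assumption 7, which proves (3). ∎

## 4 Discussion and Conclusion

The equal-jumps condition says that the shares of young individuals receiving only $O$, or only $M$, do not jump at the cutoff. Without selection, only the shares of the states matter, and the main theorem of GST follows from the law of total expectation.

With selection, it also matters who occupies each state, so equal jumps are no longer enough. Assumption 7 is one sufficient repair. It holds when $O(x)=M(x)$ among the young, as in the specification that GST estimate for the Affordable Care Act. The counterexample therefore does not apply to that specification.
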